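# Convergence Rates of a Power Penalty Method for Bounded Complementarity Problems over Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

The power penalty method of Wang and Yang for box-constrained complementarity problems converges at the rate $O(\lambda^{-k})$ when the function is Lipschitz continuous and strongly monotone. We ask whether this rate survives, for such functions, when the box is replaced by an order interval of a proper cone. We show that the primal variable keeps the full rate on every cone of dimension at most three, with no smoothness or nondegeneracy condition. The same holds on every product of such cones, polyhedral cones and homogeneous cones. The dimension three is optimal: on an arbitrary cone the error is $o(\lambda^{-k/2})$, and in each dimension $n\ge4$ no better bound holds for all self-dual cones. The multiplier can converge arbitrarily slowly already in dimension three. For doubly nonnegative matrices of order $2m+2$, we give problems whose primal error has the exact order $\lambda^{-2^mk/(2^{m+1}-1)}$.

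**Keywords.** Bounded complementarity problems, Order intervals, Power penalty methods, Convergence rates, Self-dual cones.

**AMS subject classifications.** 90C33, 90C31, 65K10.

## 1 Introduction

A complementarity problem with two-sided bounds makes sense for the order defined by any convex cone. The nonnegative orthant gives a box, as in a discretized double obstacle problem. The positive semidefinite cone gives a matrix interval, and a product of small cones gives a vector-valued double obstacle problem.

Power penalty methods replace a complementarity problem by an equation with a penalty parameter $\lambda>1$ and a power $1/k$. For a Lipschitz continuous, strongly monotone function and a one-sided constraint, the error is $O(\lambda^{-k})$ on the orthant [9, 14] and on the second-order cone [8]. Wang and Yang [15] obtained the same rate on a box by penalizing both the unknown $x$ and the multiplier $y$ of the lower bound. They formulate their problem over a self-dual cone. Their estimate for $x$, however, depends on an estimate for $y$ that uses the coordinates of the orthant. This raises the question of which cones allow the rate $O(\lambda^{-k})$.

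The difficulty is geometric. With one bound, penalization translates the feasible set. With two bounds it changes the shape of that set, and a projection is in general only Hölder continuous of order $1/2$ under such changes [3]. Estimates of Lipschitz type are known for polyhedral constraints [10, 16], for finitely many smooth constraints [11], and for $C^2$-cone reducible constraints under a strict constraint qualification [2, 4]. These results do not apply to an arbitrary cone. Low dimension does not by itself help: in [2, Example 4.54], a three-dimensional cone is cut by a plane moved by $\varepsilon$, and the solution moves by the order $\varepsilon^{2/3}$.

We show that order intervals behave better. For a Lipschitz continuous, strongly monotone function, and with the power taken blockwise as in Section 3, the results are as follows.

- The error in $x$ is $O(\lambda^{-k})$ on every product of cones of dimension at most three, polyhedral cones and homogeneous cones. This includes all products of orthants, second-order cones, semidefinite cones, exponential cones and three-dimensional power cones.
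- The error in $x$ is $o(\lambda^{-k/2})$ on every proper cone. This bound is optimal over the self-dual cones of each dimension $n\ge4$.
- No rate for $y$ holds over all self-dual cones of dimension three. Thus the first result cannot be reached through a multiplier estimate as in [15].
- On the doubly nonnegative cones, the exact orders $2k/3,\ 4k/7,\ 8k/15,\dots$ occur for $x$.

The polyhedral and symmetric cases are close to known stability theory and are included for completeness. We know of no earlier result on the threshold at dimension three, on the homogeneous case, or on the exact orders above. The last construction uses the repeated squaring idea from Sturm's work on error bounds [12]; see [13] for related degenerate matrix completion problems.

Section 2 states the problem. Section 3 introduces the penalty equation and proves the upper bounds. Section 4 proves the lower bounds.

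## 2 The bounded complementarity problem over a cone

Let $\mathcal K\subset\mathbb R^n$ be a proper cone, that is, a closed, convex, pointed cone with nonempty interior. Its dual is $\mathcal K^*=\{y: y^\top p\ge0\ \forall p\in\mathcal K\}$. We write $p\preceq q$ if $q-p\in\mathcal K$, and $[p,q]=\{x:p\preceq x\preceq q\}$. The cone is *self-dual* if $\mathcal K=\mathcal K^*$, *homogeneous* if its linear automorphisms act transitively on its interior, and *symmetric* if it is both. The Euclidean norm is $\|\cdot\|$, and $P_S$ is the projection onto $S$.

Fix $b$ such that $e:=-b$ lies in the interior of $\mathcal K$.

**Problem 2.1** *Find $x,y\in\mathbb R^n$ such that*
$$-(f(x)+y)\in\mathcal K^*,\qquad x\preceq0,\qquad x^\top(f(x)+y)=0,$$
$$b\preceq x,\qquad -y\in\mathcal K^*,\qquad y^\top(b-x)=0.$$

For $\mathcal K=\mathbb R^n_+$ this is the problem of [15]. Following that paper, put
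$$z=\begin{pmatrix}x\\y\end{pmatrix},\qquad w(z)=\begin{pmatrix}f(x)+y\\b-x\end{pmatrix},$$
and let $\mathcal C=\mathcal K^*\times\mathcal K$. Problem 2.1 then reads $-w(z)\in\mathcal C$, $-z\in\mathcal C^*$, $z^\top w(z)=0$. Direct expansion gives
$$(z_1-z_2)^\top(w(z_1)-w(z_2))=(x_1-x_2)^\top(f(x_1)-f(x_2)).\tag{2.1}$$

We assume that $f:\mathbb R^n\to\mathbb R^n$ is continuous and monotone, and that the following hold for all $x_1,x_2$ in a neighbourhood of $[b,0]$.

**A1.** $\|f(x_1)-f(x_2)\|\le\beta\|x_1-x_2\|^\gamma$, where $\beta>0$ and $\gamma\in(0,1]$.

**A2.** $(x_1-x_2)^\top(f(x_1)-f(x_2))\ge\alpha\|x_1-x_2\|^\xi$, where $\alpha>0$ and $\xi\ge2$.

These conditions cover the functions in [15], where $\xi\in(1,2]$. Indeed, splitting a segment into $N$ equal parts improves $\alpha$ to $N^{2-\xi}\alpha$, so no function satisfies A2 with $\xi<2$.

It is convenient to treat the two bounds alike. We call $(u,v,\mu,\nu)$ a *KKT quadruple for $(e,g)$* if
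$$u,v\in\mathcal K,\quad \mu,\nu\in\mathcal K^*,\quad u+v=e,\quad \mu-\nu=g,\quad \mu^\top u=\nu^\top v=0.$$
Then $(x,y)$ solves Problem 2.1 exactly when $(x-b,\,-x,\,-y,\,-f(x)-y)$ is a KKT quadruple for $(e,f(x))$. The point $e/2$ is interior to both $\mathcal K$ and $e-\mathcal K$. By the sum rule for normal cones, $u$ is therefore the first member of a KKT quadruple for $(e,g)$ if and only if it minimizes $g^\top p$ over $p\in[0,e]$.

Given a second quadruple $(u',v',\mu',\nu')$ for $(e',g')$, write $\Delta u=u'-u$, and similarly for the other variables. Since $\Delta g=\Delta\mu-\Delta\nu$ and $\Delta u=\Delta e-\Delta v$,
$$\Delta g^\top\Delta u+\mu^\top u'+\mu'^\top u+\nu^\top v'+\nu'^\top v=-\Delta\nu^\top\Delta e.\tag{2.2}$$
The last four terms on the left are nonnegative. In particular,
$$\Delta g^\top\Delta u\le0\quad\text{if } e'=e.\tag{2.3}$$

**Theorem 2.1** *Problem 2.1 has a solution, and its component $x$ is unique.*

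PROOF. By the above, $x$ is part of a solution exactly when $x\in[b,0]$ and $f(x)^\top(p-x)\ge0$ for all $p\in[b,0]$. This variational inequality is solvable because $f$ is continuous and $[b,0]$ is compact and convex [5, Section 2.2]. Uniqueness follows from A2. $\square$

From now on $x$ denotes this component and $Y$ the set of the corresponding multipliers $y$. We do not assume that $Y$ is a single point.

## 3 The penalty equation and its rates of convergence

Let $\mathcal K=\mathcal K_1\times\dots\times\mathcal K_r$, where $r=1$ is allowed, and partition vectors of $\mathbb R^n$ and $\mathbb R^{2n}$ into the corresponding blocks $p^{(i)}$. For $\sigma>0$, let $p^\sigma$ be the vector with blocks $\|p^{(i)}\|^{\sigma-1}p^{(i)}$, a zero block remaining zero. Put $[z]_+=P_{\mathcal C}z$. Moreau's theorem states that $z=[z]_+-[z]_-$ is the unique decomposition of $z$ into orthogonal vectors $[z]_+\in\mathcal C$ and $[z]_-\in\mathcal C^*$. Fix $k>0$.

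**Problem 3.1** *For $\lambda>1$, find $z_\lambda=(x_\lambda,y_\lambda)$ such that*
$$w(z_\lambda)+\lambda[z_\lambda]_+^{1/k}=0.\tag{3.1}$$

If every $\mathcal K_i$ is $\mathbb R_+$, this is the penalty equation of [15]. We put $\varepsilon=\lambda^{-k}$. The letter $C$ denotes positive constants that may depend on the problem and on $k$, but not on $\lambda$.

Write $s_\lambda=-w(z_\lambda)=(\nu_\lambda,u_\lambda)$ and $[z_\lambda]_-=(v_\lambda,\mu_\lambda)$. Equation (3.1) says that $[z_\lambda]_+=\varepsilon s_\lambda^k$. Taking a power only rescales blocks, so it preserves membership of the cones and complementarity. By Moreau's theorem, $z_\lambda$ therefore solves (3.1) if and only if
$$x_\lambda=u_\lambda+b,\qquad y_\lambda=\varepsilon u_\lambda^k-\mu_\lambda,\tag{3.2}$$
where $(u_\lambda,v_\lambda,\mu_\lambda,\nu_\lambda)$ is a KKT quadruple for
$$e_\lambda=e+\varepsilon\nu_\lambda^k,\qquad g_\lambda=f(x_\lambda)+\varepsilon u_\lambda^k.\tag{3.3}$$

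**Theorem 3.1** *Problem 3.1 has exactly one solution.*

PROOF. The conditions on $v_\lambda$ and $\nu_\lambda$ say that $\nu_\lambda=\lambda(P_{\mathcal K^*}x_\lambda)^{1/k}$. The remaining conditions are $u_\lambda\in\mathcal K$, $\mu_\lambda=T(u_\lambda)\in\mathcal K^*$ and $u_\lambda^\top T(u_\lambda)=0$, where
$$T(u)=f(u+b)+\lambda\big(P_{\mathcal K^*}(u+b)\big)^{1/k}+\varepsilon u^k.$$
The map $(P_{\mathcal K^*}p)^{1/k}$ is the gradient of the convex function $\frac{k}{k+1}\sum_i\operatorname{dist}(p^{(i)},-\mathcal K_i)^{1+1/k}$. The map $u^k$ is the gradient of the strictly convex, superlinear function $\frac1{k+1}\sum_i\|u^{(i)}\|^{k+1}$. Hence $T$ is continuous, strictly monotone and coercive, and this complementarity problem has a unique solution [5, Sections 2.2 and 2.3]. $\square$

We begin with the estimate that holds for all cones.

**Lemma 3.1** *The vectors $z_\lambda$ and $s_\lambda$ are bounded, and $\|[z_\lambda]_+\|\le C\lambda^{-k}$. As $\lambda\to\infty$,*
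$$\operatorname{dist}(y_\lambda,Y)\to0,\qquad \|x_\lambda-x\|=o(\lambda^{-k/\xi}).$$

PROOF. Let $z$ be any solution of Problem 2.1 and put $s=-w(z)$. By (2.1) and complementarity,
$$\begin{aligned}0\le(x_\lambda-x)^\top(f(x_\lambda)-f(x))&=\varepsilon(s-s_\lambda)^\top s_\lambda^k-s^\top[z_\lambda]_-+s_\lambda^\top z\\&\le\varepsilon(s-s_\lambda)^\top s_\lambda^k.\end{aligned}\tag{3.4}$$
Hölder's inequality now gives $\sum_i\|s_\lambda^{(i)}\|^{k+1}\le\sum_i\|s^{(i)}\|^{k+1}$. Thus $s_\lambda$ is bounded, and so are $x_\lambda=u_\lambda+b$ and $y_\lambda=-\nu_\lambda-f(x_\lambda)$. Also $[z_\lambda]_+=\varepsilon s_\lambda^k=O(\varepsilon)$.

Passing to the limit in (3.2) and (3.3) shows that every cluster point of $z_\lambda$ solves Problem 2.1. Hence $x_\lambda\to x$ and $\operatorname{dist}(y_\lambda,Y)\to0$. Finally, take $z$ in (3.4) to be a solution nearest to $z_\lambda$. Then $s-s_\lambda\to0$, and A2 gives $\alpha\|x_\lambda-x\|^\xi=o(\varepsilon)$. $\square$

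To improve this estimate we need a version of (2.3) for $e'\ne e$. We use the following theorem of Mangasarian and Shiau [10].

**(MS)** *For each matrix $A$ there is a constant $L$ with the following property. If $p'$ minimizes $c^\top p$ subject to $Ap\le d'$, and the same program with right-hand side $d$ is solvable, then the latter has a solution within distance $L\|d'-d\|$ of $p'$.*

The constant in (MS) depends on the matrix. The next lemma has a constant that does not depend on the cone, and so it is not restricted to polyhedra.

**Lemma 3.2** *Let $\mathcal K$ be any proper cone of dimension $n\le3$, and let $e$ be interior to it. Consider KKT quadruples for $(e,g)$ and $(e',g')$. Suppose that either*

*(a) $0\preceq e'-e\preceq\delta e$, and put $\theta=\delta$; or*

*(b) $-\delta e\preceq e'-e\preceq\delta e$ with $\delta<1$, and put $\theta=2\delta/(1-\delta)$.*

*Then*
$$\Delta g^\top\Delta u\le\theta\max_{p\in[-e,e]}\Delta g^\top p.\tag{3.5}$$

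PROOF. Put $h=e'-e$ and $e_t=e+th$ for $0\le t\le1$. In both cases $e'$ is interior to $\mathcal K$. Choose a finitely generated cone $\mathcal P\subset\mathcal K$ that has $e$ and $e'$ in its interior and contains $u,v,u',v'$ and $\delta e\pm h$. In case (a), let it also contain $h$. Write $\mathcal P=\{p:a_i^\top p\ge0\ \forall i\}$ with finitely many $a_i\neq0$, and define
$$Q_t=\mathcal P\cap(e_t-\mathcal P),\qquad \phi_t(c)=\min_{p\in Q_t}c^\top p,\qquad \psi=\phi_1-\phi_0.$$
Since $u\in Q_0\subset[0,e]$, we have $g^\top u=\phi_0(g)$ and $g'^\top u\ge\phi_0(g')$. Similarly, $g'^\top u'=\phi_1(g')$ and $g^\top u'\ge\phi_1(g)$. Hence
$$\Delta g^\top\Delta u\le\psi(g')-\psi(g).$$
The function $\psi$ is continuous and piecewise linear. It therefore suffices to show that $\nabla\psi(c)\in[-\theta e,\theta e]$ for almost every $c$.

The edges of all the polytopes $Q_t$ have only finitely many directions. Let $c$ be orthogonal to none of them. Then $c^\top p$ has a unique minimizer $p(t)$ on $Q_t$, which is a vertex, and $\nabla\psi(c)=p(1)-p(0)$. By (MS), $p(t)$ is continuous. Put $q(t)=e_t-p(t)$. Each vertex is determined by $n$ independent equations, each of the type $a_i^\top p=0$ or of the type $a_i^\top q=0$. There are finitely many such systems, and their solutions are affine in $t$. Thus $[0,1]$ splits into finitely many intervals, on each of which $p(t)$ solves one fixed system.

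Consider one such interval. *Since $n\le3$, at least $n-1$ of the $n$ equations have the same type.* Suppose that it is the first type. Then $p(t)$ stays on a fixed line through the origin. If the remaining equation is also of the first type, then $p(t)=0$. Otherwise it reads $a^\top p(t)=a^\top e_t$ for some $a=a_i$, so $p(t)$ is $a^\top e_t$ times a fixed vector. For the second type the same argument applies to $q(t)$. In all cases,
$$\dot p=\tau p\quad\text{or}\quad\dot p=h-\tau q,\qquad\text{where }\ \tau=0\ \text{ or }\ \tau=\frac{a^\top h}{a^\top e_t}.$$

Both $p(t)$ and $q(t)$ lie in $[0,(1+t\delta)e]$. In case (a) we have $0\le a^\top h\le\delta a^\top e$, so $0\le\tau\le\delta/(1+t\delta)$. Then $\tau p$, $\tau q$ and $h$ all lie in $[0,\delta e]$, and $\dot p\in[-\delta e,\delta e]$. In case (b) we have $|\tau|\le\delta/(1-\delta)$, and $\dot p\in[-\theta e,\theta e]$ because
$$\delta+\frac{\delta(1+\delta)}{1-\delta}=\theta.$$
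Integration over $[0,1]$ completes the proof. $\square$

**Remark 3.1** The constant in case (a) is attained for $n=1$, with $e=u=1$, $e'=u'=1+\delta$, $g=-1$ and $g'=0$. Taking $g=u-c$ and $g'=u'-c$ in case (b) shows that, for $n\le3$, the projection $P_{[0,e]}c$ is locally Lipschitz in the interior point $e$, uniformly in $c$. The proof fails for $n=4$, where a vertex can have two equations of each type.

**Lemma 3.3** *Suppose that each $\mathcal K_i$ has dimension at most three, or is polyhedral, or is homogeneous. If $e'$ is close to $e$ and $g'$ lies in a fixed bounded set, then any KKT quadruples for $(e,g)$ and $(e',g')$ satisfy*
$$\Delta g^\top\Delta u\le C\|\Delta e\|\big(\|\Delta g\|+\|\Delta u\|+\|\Delta e\|\big).\tag{3.6}$$

PROOF. A KKT quadruple splits into KKT quadruples for the blocks, so we may assume $r=1$. If $n\le3$, apply Lemma 3.2(b) with $\delta=\|\Delta e\|/\operatorname{dist}(e,\partial\mathcal K)$.

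If $\mathcal K$ is polyhedral, (MS) gives a minimizer $\tilde u$ of $g'^\top p$ on $[0,e]$ with $\|\tilde u-u'\|\le C\|\Delta e\|$. By (2.3), $\Delta g^\top(\tilde u-u)\le0$, and (3.6) follows.

If $\mathcal K$ is homogeneous, the map $W\mapsto We$ from its automorphism group onto its interior is the orbit map of a transitive Lie group action, and hence a submersion. There is thus an automorphism $W$, depending smoothly on $e'$, with $We=e'$ and $\|W-I\|\le C\|\Delta e\|$. Then
$$(W^{-1}u',\ W^{-1}v',\ W^\top\mu',\ W^\top\nu')\tag{3.7}$$
is a KKT quadruple for $(e,W^\top g')$. By (2.3), $(W^\top g'-g)^\top(W^{-1}u'-u)\le0$. The two factors differ from $\Delta g$ and $\Delta u$ by $O(\|\Delta e\|)$, which proves (3.6). $\square$

We can now prove the main convergence result.

**Theorem 3.2** *Let A1 and A2 hold, and suppose that each $\mathcal K_i$ has dimension at most three, or is polyhedral, or is homogeneous. Then, for all large $\lambda$,*
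$$\|x_\lambda-x\|\le C\lambda^{-k/(\xi-\gamma)}.\tag{3.8}$$
*If $\mathcal K$ is symmetric, then also $Y=\{y\}$ and*
$$\|y_\lambda-y\|\le C\lambda^{-\gamma k/(\xi-\gamma)}.\tag{3.9}$$
*For $\gamma=1$ and $\xi=2$, both rates are $O(\lambda^{-k})$.*

PROOF. Put $X=\|x_\lambda-x\|$, which tends to zero by Lemma 3.1. Compare a quadruple for $(e,f(x))$ with the quadruple for (3.3). We have
$$\Delta u=x_\lambda-x,\qquad\|\Delta e\|\le C\varepsilon,\qquad\|\Delta g\|\le\beta X^\gamma+C\varepsilon.$$
By A2 and Lemma 3.3,
$$\alpha X^\xi\le\Delta g^\top\Delta u-\varepsilon(u_\lambda^k)^\top\Delta u\le C\varepsilon(X^\gamma+\varepsilon).\tag{3.10}$$
If $X^\gamma\ge\varepsilon$, this gives $X^{\xi-\gamma}\le C\varepsilon$. Otherwise $X<\varepsilon^{1/\gamma}\le\varepsilon^{1/(\xi-\gamma)}$, since $\gamma\le\xi-\gamma$. This proves (3.8).

Now let $\mathcal K$ be symmetric. It is the cone of squares of a Jordan product with an identity $e_0$ and with $(p\circ q)^\top p'=p^\top(q\circ p')$ [6, Chapter III]. Orthogonal elements of $\mathcal K$ have product zero [7]. Any KKT quadruple for $(e_0,g)$ therefore satisfies
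$$\mu^\top\nu=(\mu\circ(u+v))^\top\nu=\mu^\top(v\circ\nu)=0,$$
which extends [15, Lemma 3.3]. By Moreau's theorem, $\mu=P_{\mathcal K}g$.

For $e'$ near $e$, choose an automorphism $W$, depending smoothly on $e'$, with $We_0=e'$. The transformation (3.7) shows that $\mu'=W^{-\top}P_{\mathcal K}(W^\top g')$. Thus $\mu'$ is unique and is locally Lipschitz in $(e',g')$. By (3.2) and (3.3), $\|y_\lambda-y\|\le C(X^\gamma+\varepsilon)$, and (3.9) follows from (3.8). $\square$

For a discretized vector-valued obstacle problem, $r$ is the number of mesh points. The next estimate has no explicit dependence on it.

**Corollary 3.1** *Let each $\mathcal K_i$ be self-dual and of dimension at most three, and let A1 and A2 hold on $\mathbb R^n$ with $\gamma=1$ and $\xi=2$. Put $\kappa=\max_i\|e^{(i)}\|/\operatorname{dist}(e^{(i)},\partial\mathcal K_i)$. Then, for all $\lambda>1$ and $k>0$,*
$$\|x_\lambda-x\|\le\Big(\frac{1+\kappa\beta}{\alpha}+\sqrt{\frac\kappa\alpha}\Big)\,\|[z_\lambda]_+\|.$$

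PROOF. By self-duality, $\Delta e=\varepsilon\nu_\lambda^k\in\mathcal K$. Also, every $p\in[-e^{(i)},e^{(i)}]$ satisfies $(e^{(i)}-p)^\top(e^{(i)}+p)\ge0$, that is, $\|p\|\le\|e^{(i)}\|$. Lemma 3.2(a), applied to each block, and the Cauchy–Schwarz inequality give $\Delta g^\top\Delta u\le\kappa\|\Delta e\|\|\Delta g\|$. With $\zeta=\|[z_\lambda]_+\|$, the first inequality in (3.10) now yields $\alpha X^2\le(1+\kappa\beta)\zeta X+\kappa\zeta^2$. Solving for $X$ gives the claim. $\square$

## 4 Sharpness results

In this section the cone is treated as one block, and $f$ is the identity plus a constant vector. Thus $\gamma=1$, $\xi=2$, and Problem 2.1 is the projection of a point onto $[b,0]$. The first result shows that Lemma 3.1 cannot be improved for self-dual cones.

**Theorem 4.1** *Let $n\ge3$ and $k>0$, and let $\omega(\lambda)>0$ tend to zero as $\lambda\to\infty$. There are a self-dual cone $\mathcal K\subset\mathbb R^n$, a projection problem as above, and a sequence $\lambda_j\to\infty$ such that*
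$$\operatorname{dist}(y_{\lambda_j},Y)\ge\omega(\lambda_j)\tag{4.1}$$
*and, if $n\ge4$,*
$$\|x_{\lambda_j}-x\|\ge\omega(\lambda_j)\,\lambda_j^{-k/2}.\tag{4.2}$$

PROOF. We construct the quadruples first and the cone afterwards. Vectors are displayed with four coordinates. For $n>4$ we append zeros. For $n=3$ we delete the fourth coordinate and put $t=0$ below. Let
$$u=(2,1,0,0),\quad v=(2,-1,0,0),\quad\mu=(1,-2,2,0),\quad\nu=(1,2,2,0).$$
Put $e=u+v$, $b=-e$ and $f(p)=p+v+\mu-\nu$. Let $S_0$ consist of $u,v,\mu,\nu$ and the vectors obtained by changing one coordinate of $e$ by $\pm1$. All inner products within $S_0$ are positive, except that $\mu^\top u=\nu^\top v=0$.

*Step 1: the quadruples.* Put $c=3^{k-1}=\|\nu\|^{k-1}$. For $p,q\in\mathbb R^2$ and small $\varepsilon,\eta,t$, define
$$u'=u+(p,\,c\varepsilon,\,t),\qquad\nu'=\nu+(q,\,-\eta,\,0),$$
$$v'=e+\varepsilon(\nu')^k-u',\qquad\mu'=\nu'+f(u'+b)+\varepsilon(u')^k.$$
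The last two formulas encode (3.3). We determine $p$ and $q$ from
$$\mu'^\top u'=0,\qquad\nu'^\top v'=0,\qquad\mu^\top u'=\mu'^\top u,\qquad\nu^\top v'=\nu'^\top v.\tag{4.3}$$

These equations are smooth in $(p,q,\varepsilon,\eta,t^2)$. When $\varepsilon=t=0$, they hold with $p=q=0$ for every $\eta$. Extend $p$ and $q$ by zeros. The linearization of (4.3) in $(p,q)$ at the origin is equivalent to
$$\mu^\top p=\nu^\top p=0,\qquad u^\top(p+q)=v^\top q=0,$$
and this forces $p=q=0$. The implicit function theorem gives a solution with $(p,q)=O(\varepsilon+t^2)$, uniformly for small $\eta$.

Now take $\varepsilon=\lambda^{-k}$ and $\eta=\omega(\lambda)^{1/2}+\varepsilon^{1/2}$. If $n\ge4$, take $t=(c\varepsilon\eta/2)^{1/2}$. Then $(p,q)=O(\varepsilon)$ and $\varepsilon=o(\eta)$. Listing the first two coordinates together, we have
$$\Delta\mu=\big(O(\varepsilon),\ -\eta+O(\varepsilon),\ t+O(\varepsilon t)\big),\qquad\Delta v=\big(O(\varepsilon),\ c\varepsilon+o(\varepsilon),\ -t\big).$$
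By (4.3),
$$\begin{aligned}2\mu^\top u'=2\mu'^\top u&=-\Delta\mu^\top\Delta u=c\varepsilon\eta-t^2+O(\varepsilon^2),\\2\nu^\top v'=2\nu'^\top v&=-\Delta\nu^\top\Delta v=c\varepsilon\eta+o(\varepsilon\eta).\end{aligned}\tag{4.4}$$
For large $\lambda$, these four inner products are positive and are $o(\varepsilon)$.

*Step 2: the cone.* Denote the vectors of Step 1 at $\lambda=\lambda_j$ by $u_j,v_j,\mu_j,\nu_j$. We choose $\lambda_j\to\infty$ so that these vectors, together with $S_0$, have pairwise nonnegative inner products. If all $\lambda_j$ are large, continuity settles every pair except those of the types $(u,\mu)$ and $(v,\nu)$. Among these, (4.3) covers pairs with the same index, and (4.4) covers pairs with one member in $S_0$. Finally, suppose that $\lambda_1,\dots,\lambda_{l-1}$ are fixed. As $\lambda_l\to\infty$, the products
$$\mu_l^\top u_j,\quad\mu_j^\top u_l,\quad\nu_l^\top v_j,\quad\nu_j^\top v_l\qquad(j<l)$$
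tend to positive limits by (4.4). We take $\lambda_l$ so large that they are all positive.

We now use the completion argument of Barker and Foran [1]. By Zorn's lemma, our vectors lie in a maximal set $\mathcal K$ with pairwise nonnegative inner products. Then $\mathcal K\subset\mathcal K^*$, and any element of $\mathcal K^*$ can be adjoined to $\mathcal K$. Hence $\mathcal K=\mathcal K^*$ is a self-dual cone. It has $e$ in its interior because it contains $S_0$.

*Step 3: the errors.* For this cone $(u,v,\mu,\nu)$ is a KKT quadruple for $(e,f(-v))$, so $x=-v$. By (3.2), (3.3) and Theorem 3.1,
$$x_{\lambda_j}=u_j+b,\qquad y_{\lambda_j}=\varepsilon_ju_j^k-\mu_j.$$
If $n\ge4$, then $\|x_{\lambda_j}-x\|\ge t_j\ge(c/2)^{1/2}\omega(\lambda_j)^{1/4}\varepsilon_j^{1/2}$. This gives (4.2) for large $j$.

Let $-(\mu+d)$ be any element of $Y$. Then $(u,v,\mu+d,\nu+d)$ is a KKT quadruple. Hence $d$ is orthogonal to $u$ and $v$, so $d_1=d_2=0$. By (4.4),
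$$0\le(\mu+d)^\top u_j+(\nu+d)^\top v_j=o(\varepsilon_j)+\varepsilon_jd^\top\nu_j^k=2c\,d_3\varepsilon_j+o(\varepsilon_j).$$
Thus $d_3\ge0$, and every element of $Y$ has third coordinate at most $-2$. The third coordinate of $y_{\lambda_j}$ is $-2+\eta_j+O(\varepsilon_j)$. This gives (4.1) for large $j$. Discarding finitely many terms completes the proof. $\square$

The loss of order also occurs on familiar cones, and for all large $\lambda$. Let $\mathcal D_N$ be the cone of symmetric $N\times N$ matrices that are positive semidefinite and entrywise nonnegative, with the inner product $\langle p,q\rangle=\operatorname{tr}(pq)$. Its dual consists of the sums of a positive semidefinite matrix and a symmetric nonnegative matrix. Each of the two cones whose intersection is $\mathcal D_N$ has the full rate by Theorem 3.2.

We need a semidefinite system with a prescribed Hölder exponent. Let $\mathbf 1$ denote the vector of ones.

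**Lemma 4.1** *Let $m\ge1$. There are a matrix $B$ with $2m+2$ rows, full column rank and $B^\top\mathbf 1=0$, and a positive semidefinite matrix $M_0$, such that $\rho(M)=\|\operatorname{diag}(B(M-M_0)B^\top)\|$ has the following properties.*

*(a) If $M$ is positive semidefinite and $\rho(M)\le1$, then $\|M-M_0\|\le C\rho(M)^{2^{-m}}$.*

*(b) For small $t>0$ there are positive semidefinite matrices $M(t)=M_0+tM_1+o(t)$ with $M_1\ne0$ and $\rho(M(t))=O(t^{2^m})$.*

PROOF. Regard $M$ as the Gram matrix of vectors $a_1,a_2,p_1,\dots,p_m$, and put $a_{j+2}=a_j$. Let $M_0$ correspond to orthonormal $a_1,a_2$ and $p_1=\dots=p_m=0$. For $m\ge2$, let the rows of $B$ be the coefficient vectors of
$$a_1,\quad a_2,\quad a_1+a_2,\quad p_1,\qquad a_j+p_{j+1},\quad a_j-p_j-p_{j+1}\quad(1\le j<m).\tag{4.5}$$
For $m=1$, omit $a_2$ and use $\pm a_1,\pm p_1$ instead.

The matrix $B$ has full column rank. Each row occurs in some linear relation among the rows: for $m\ge2$, the first three rows are dependent, and the two rows with index $j$ add up to $2a_j-p_j$, a combination of earlier rows. A generic relation therefore has no zero coefficient. Multiplying the rows by these coefficients gives $B^\top\mathbf 1=0$. The diagonal entries of $BMB^\top$ are then fixed positive multiples of the squared lengths of the listed vectors.

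(a) Write $\rho=\rho(M)$. We have $\|p_1\|^2=O(\rho)$, and the Gram matrix of the $a_i$ is $I+O(\rho)$. Adding the two squared lengths with index $j$ and subtracting $2\|a_j\|^2$ gives
$$\|p_{j+1}\|^2+\|p_j+p_{j+1}\|^2=2a_j^\top p_j+O(\rho).$$
By induction, $\|p_j\|\le C\rho^{2^{-j}}$, and (a) follows.

(b) Let $a_1,a_2$ be the standard basis of $\mathbb R^2$. Put $t_j=t^{2^{m-j}}$ and $p_1=t_1a_1$. Suppose that $j<m$ and $p_j=t_j(a_j+o(1))$. Then $c_j=a_j-p_j/2$ satisfies $1-\|c_j\|^2=t_j(1+o(1))$. Let $n_j$ be the unit normal to $c_j$ that is close to $a_{j+1}$, and put
$$p_{j+1}=-p_j/2+(1-\|c_j\|^2)^{1/2}\,n_j=t_{j+1}(a_{j+1}+o(1)).$$
The two vectors with index $j$ in (4.5) are $c_j\pm(1-\|c_j\|^2)^{1/2}n_j$, and both have length one. Hence only $\|p_1\|^2=t^{2^m}$ contributes to $\rho$. The Gram matrix is $M_0+tM_1+o(t)$, where $M_1$ has the entry $1$ in the two positions of $a_m^\top p_m$ and zeros elsewhere. $\square$

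We write $F\asymp G$ if $F/G$ lies between two positive constants for all large $\lambda$.

**Theorem 4.2** *For every $m\ge1$ there is a projection problem over $\mathcal K=\mathcal D_{2m+2}$ that has a unique solution $(x,y)$ and satisfies, for every $k>0$,*
$$\|x_\lambda-x\|\asymp\lambda^{-2^mk/(2^{m+1}-1)},\qquad\|y_\lambda-y\|\asymp\lambda^{-k/(2^{m+1}-1)}.$$

PROOF. Put $\sigma=2^{-m}$ and take $B,M_0,M_1$ from Lemma 4.1. The matrix $D=BM_1B^\top$ is nonzero and its entries sum to zero. Its diagonal is zero because $\rho(M(t))=o(t)$. Let $\Pi$ be the orthogonal projector onto $\ker B^\top$, and define
$$u=\Pi+2\,\mathbf 1\mathbf 1^\top,\qquad v=I,\qquad\mu=BM_0B^\top,\qquad\nu=L(\mathbf 1\mathbf 1^\top-I)-D,$$
where $L$ is so large that the off-diagonal entries of $\nu$ are positive. The matrix $u$ is positive semidefinite, has positive entries, and has the range of $B$ as its kernel. Also $\langle D,\nu\rangle=-\|D\|^2<0$.

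Put $e=u+v$, which is interior to $\mathcal K$, and let $b=-e$ and $f(p)=p+v+\mu-\nu$. Then $(u,v,\mu,\nu)$ is a KKT quadruple for $(e,f(-v))$. Thus $x=-v$ and $y=-\mu$ solve Problem 2.1.

*Step 1: the structure of the multipliers.* Consider any KKT quadruple in which $u'$ has positive entries and $v'$ is positive definite. By the description of $\mathcal D_N^*$, the matrix $\mu'$ is positive semidefinite with $\mu'u'=0$, and $\nu'$ is nonnegative with zero diagonal. For a solution of Problem 2.1 this gives $\mu'=BMB^\top$ with $M$ positive semidefinite and $\rho(M)=0$. By Lemma 4.1(a), $\mu'=\mu$. Hence $Y=\{y\}$.

By Lemma 3.1, $(u_\lambda,v_\lambda,\mu_\lambda,\nu_\lambda)$ tends to $(u,v,\mu,\nu)$, so it has the structure just described for large $\lambda$. The off-diagonal entries of $\nu_\lambda$ are then positive, and so $v_\lambda$ is diagonal. By (3.3),
$$\text{the off-diagonal part of }\ \Delta u=u_\lambda-u\ \text{ equals }\ \varepsilon\nu_\lambda^k.\tag{4.6}$$

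*Step 2: the upper bound.* Put $E=\|\Delta u\|+\varepsilon$, so that $E\to0$ and $\|\Delta g\|\le CE$. From $\mu_\lambda u=-\mu_\lambda\Delta u$ we get $\|\mu_\lambda\Pi\|\le CE$. Hence $\mu_\lambda$ is within $CE$ of $(I-\Pi)\mu_\lambda(I-\Pi)$, which has the form $BMB^\top$ with $M$ positive semidefinite. Since $\Delta\mu$ and $\Delta g$ have the same diagonal, $\rho(M)\le CE$. Lemma 4.1(a) gives
$$\|\Delta\mu\|+\|\Delta\nu\|\le CE^\sigma.\tag{4.7}$$
Inserting $\Delta g=\Delta u+O(\varepsilon)$ and $\Delta e=O(\varepsilon)$ into (2.2), we obtain
$$E^2+\langle\mu,u_\lambda\rangle\le C\varepsilon(\|\Delta\nu\|+E)\le C_1\varepsilon E^\sigma.\tag{4.8}$$

*Step 3: the lower bound.* The matrix $\mu(t)=BM(t)B^\top$ is positive semidefinite and orthogonal to $u$. The difference $\mu(t)-\mu$ has diagonal part $O(t^{1/\sigma})$ and off-diagonal part $tD+o(t)$. By (4.6), (4.8) and $\langle D,\nu\rangle<0$, there are constants $C_2,C_3>0$ such that
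$$0\le\langle\mu(t),u_\lambda\rangle=\langle\mu,u_\lambda\rangle+\langle\mu(t)-\mu,\Delta u\rangle\le C_1\varepsilon E^\sigma+C_2t^{1/\sigma}E-C_3\varepsilon t$$
for all small $t$ and all large $\lambda$. Taking $t=(C_1+1)E^\sigma/C_3$ gives $\varepsilon E^\sigma\le CE^2$. Together with (4.8), this yields
$$E\asymp\varepsilon^{1/(2-\sigma)}.$$
In particular $\varepsilon=o(E)$, so $\|x_\lambda-x\|=\|\Delta u\|\asymp E$.

Since $E^2/\varepsilon\asymp E^\sigma$ and $E=o(E^\sigma)$, the first inequality in (4.8) and the bound (4.7) give $\|\Delta\nu\|\asymp E^\sigma$. Finally, $y_\lambda-y=-\Delta\nu-\Delta u$, so $\|y_\lambda-y\|\asymp E^\sigma$. Substituting $\sigma=2^{-m}$ and $\varepsilon=\lambda^{-k}$ gives the stated orders. $\square$

For $4\times4$ matrices the two orders are $2k/3$ and $k/3$. As $m\to\infty$, they approach the limits $k/2$ and $0$ of Theorem 4.1. We have not characterized all cones of dimension at least four on which the full rate holds, and we have not determined the rate for $y$ on homogeneous cones that are not symmetric.
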